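# A Short Convergence Proof for Synthetic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A Synthetic Gradient (SG) module predicts the error gradient of a network and is trained alongside it. The main theorem of Czarnecki et al. (2017) says that linear regression driven by a linear SG module reaches the global optimum, provided the module uses line search and the network takes suitably small steps. We prove this by expanding two squared distances and adding the results. The proof is self-contained, covers every dataset and initialisation, and gives an explicit learning rate. It also avoids a step of the original argument that overlooks the movement of the module's inputs. A brief further argument shows that every constant learning rate in the stable range of ordinary gradient descent works as well.

## 1. Introduction

Jaderberg et al. (2017) proposed updating a layer with a learnt prediction of its error gradient, so that it need not wait for backpropagation. This creates a feedback loop: errors of the predictor move the network, and each move of the network changes the data that the predictor must fit. Convergence therefore needs proof even for linear regression. That case is Theorem 1 of Czarnecki et al. (2017).

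Later theory has treated delayed gradients (Huo et al., 2018), learnt feedback weights (Lansdell et al., 2019) and the sample efficiency of SGs (Zhang et al., 2026). We know of no later proof of the theorem itself, so the original is our point of comparison.

We consider three questions. **Where can training stop?** Section 3 shows that it can stop only at a least-squares solution, although the module's parameters need not be unique there. **Why does it get there?** Section 4 shows that the Euclidean distance to a solution, measured jointly in the parameters of the network and the module, never increases. **What makes this argument simpler?** Section 5 compares it with the original and credits its ingredients to adaptive filtering and control. The complete proof of the theorem is in Supplementary Materials Section B.

## 2. Linear regression using Synthetic Gradients

We study the same iteration as Czarnecki et al., written with column vectors.

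### Assumptions and notation

The rows of $X\in\mathbb R^{S\times(d+1)}$ are the $S$ inputs, each extended by a coordinate equal to $1$, and $y\in\mathbb R^S$ holds the labels. Weights $w$ give outputs $p=Xw$ and loss $L(w)=\frac12\|p-y\|^2$. Vectors carry the Euclidean norm and matrices the operator norm. We assume nothing about the rank of $X$ or about how well $y$ can be fitted.

Let $w_*$ be the minimiser of $L$ nearest to the initial weights $w_0$. Thus
$$X^T(Xw_*-y)=0,\qquad w_0-w_*\in(\ker X)^\perp=\operatorname{range}X^T .$$

The true gradient is $\partial L/\partial p=p-y$. A general linear SG module can be written as
$$\mathrm{SG}(p,y)=(1+\alpha)p-(1+\beta)y+\gamma\mathbf 1,$$
and it is exact when $\omega=(\alpha,\beta,\gamma)^T$ is zero. At iteration $k$ put
$$p_k=Xw_k,\qquad A_k=[\,p_k\mid -y\mid\mathbf 1\,],\qquad \xi_k=A_k\omega_k,\qquad g_k=A_k^T\xi_k .$$
Here $\xi_k$ is the synthetic gradient minus the true one, and $g_k$ is the gradient at $\omega_k$ of the module's loss $\frac12\|A_k\omega\|^2$. Training makes the simultaneous updates
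$$w_{k+1}=w_k-\mu_kX^T(p_k-y+\xi_k),\qquad \omega_{k+1}=\omega_k-\nu_kg_k. \tag{1}$$

### Line search in operation

The definitions give
$$\langle\omega_k,g_k\rangle=\|\xi_k\|^2,\qquad \langle\xi_k,A_kg_k\rangle=\|g_k\|^2. \tag{2}$$
Line search chooses $\nu_k$ to minimise $\|\xi_k-\nu A_kg_k\|^2$ over $\nu$. If $g_k\ne0$, then (2) shows that $A_kg_k\neq0$ and
$$\nu_k=\frac{\|g_k\|^2}{\|A_kg_k\|^2}\ \ge\ \frac1{\|A_k\|^2}. \tag{3}$$
If $g_k=0$, the module's update does not depend on $\nu_k$, and we set $\nu_k=\|A_k\|^{-2}$. Neither $A_k$ nor $X$ is zero, as each has a column of ones.

## 3. Critical points

We first identify the possible limits, in order to see what a convergence theorem can assert. The proof of Theorem 1 does not use this section. All minimisers of $L$ have the same output $p_*=Xw_*$, and we write $A_*=[\,p_*\mid-y\mid\mathbf 1\,]$.

**Proposition 1.** *For positive learning rates, $(w,\omega)$ is a fixed point of (1) exactly when $w$ minimises $L$ and $A_*\omega=0$. The kernel of $A_*$ is trivial exactly when $p_*$ is neither a constant vector nor equal to $y$.*

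*Proof.* By (2), $g_k=0$ is equivalent to $\xi_k=0$. Given this, the weights stay fixed exactly when $X^T(p_k-y)=0$, which proves the first claim. The residual $y-p_*$ is orthogonal to both $p_*$ and $\mathbf 1$. Hence $p_*,y,\mathbf 1$ are independent exactly when the residual is nonzero and $p_*,\mathbf 1$ are independent. ∎

So for general data we should expect $w_k\to w_*$ and $\xi_k\to0$. The further limit $\omega_k\to0$, which the original proof mentions as an aim, can hold for all initialisations only if $\ker A_*=\{0\}$.

## 4. Learning dynamics

### Convergence

The module's regression problem changes at every iteration, but $\omega=0$ solves every one of these problems. We therefore measure the module's progress by its distance to that point. This gives the theorem of Czarnecki et al., with an explicit meaning for "small enough".

**Theorem 1.** *Run (1) on any data from any $(w_0,\omega_0)$, with $\nu_k$ chosen by line search and*
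$$0<\mu_k\le\bar\mu_k:=\min\{\nu_k,\ \|X\|^{-2}\}.$$
*Then $\inf_k\bar\mu_k>0$ and $\xi_k\to0$. If $\sum_k\mu_k=\infty$, and in particular if $\mu_k=\bar\mu_k$, then $w_k$ converges to the global minimiser $w_*$.*

*Outline (complete proof in Section B).* Expanding one square for each update gives
$$\|\omega_{k+1}\|^2\le\|\omega_k\|^2-\nu_k\|\xi_k\|^2, \tag{4}$$
$$\|w_{k+1}-w_*\|^2\le\|w_k-w_*\|^2-\mu_k\|p_k-p_*\|^2+\mu_k\|\xi_k\|^2. \tag{5}$$
Since $\mu_k\le\nu_k$, the module gains at least as much from a wrong prediction as the network loses. The sum of the two inequalities then telescopes.

The condition $\sum_k\mu_k=\infty$ is needed even with true gradients. The module's parameters also converge to zero in every case that Proposition 1 allows.

**Corollary 1.** *In Theorem 1, suppose that $\sum_k\mu_k=\infty$ and that $p_*$ is neither constant nor equal to $y$. Then $\omega_k\to0$.*

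*Proof.* We have $A_k\to A_*$, and $\omega_k$ is bounded by (4). So $A_*\omega_k=\xi_k+(A_*-A_k)\omega_k\to0$, and $A_*$ is injective by Proposition 1. ∎

### Constant learning rates

Theorem 1 already contains the full original claim. Inequality (4) gives more, because it holds however the network moves.

**Proposition 2.** *Let $\nu_k$ be chosen by line search and let $\mu_k=\mu$, where $0<\mu<2/\|X\|^2$. Then $w_k\to w_*$ and $\xi_k\to0$ from every initialisation.*

The proof is in Section B. This interval cannot be enlarged. For $\omega_0=0$ the iteration is ordinary gradient descent, which fails to converge if $\mu\ge2/\|X\|^2$ and $w_0-w_*$ is a leading eigenvector of $X^TX$.

## 5. SG and adaptive systems

Czarnecki et al. work with output errors and aim to decrease $\|p_k-p_*\|+\|\xi_k\|$. They decompose the residual orthogonally, derive a contraction factor for each error, and balance the two factors using the least positive eigenvalue of the Gram matrix. They finish with a separate compactness theorem on norm-decreasing maps. We keep their parametrisation and their line search. By measuring squared distances between parameters, we replace the contraction estimates and the compactness theorem with a telescoping sum.

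This change also matters for correctness. Their argument uses the recurrence $\xi_{k+1}=\xi_k-\nu_kA_kA_k^T\xi_k$, whose right side equals $A_k\omega_{k+1}$. The error at the next iteration is in fact
$$A_{k+1}\omega_{k+1}=A_k\omega_{k+1}+\alpha_{k+1}(p_{k+1}-p_k).$$
Section A gives an example in which the last term prevents their potential from decreasing. Our proof never compares $\xi_{k+1}$ with $\xi_k$, so this term does not arise.

The tools we use are classical. Inequality (4) is the standard parameter-error estimate of adaptive control (Goodwin et al., 1980; see also Miller, 2017), applied to a line-search step. Inequality (5) is a batch form of the energy bound for the least-mean-squares rule (Hassibi et al., 1996), and is closely related to the analysis of Cesa-Bianchi et al. (1993). Adding a squared state error to a squared parameter error is the Lyapunov method used by Parks (1966). The proof of Proposition 2 follows the pattern of the key technical lemma of Goodwin et al. Our contribution is to observe that SG training fits this scheme. Every estimate we need is proved here.

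## 6. Conclusions

The convergence theorem for linear SGs follows from the monotonicity of one Euclidean distance. The network may simply reuse the module's learning rate, capped at $\|X\|^{-2}$, or take any constant rate below $2/\|X\|^2$. The argument relies on one setting of the module being exact for all network weights. This generally fails when trainable layers lie between the module and the loss, and we make no claim about that case.

# Supplementary Materials

## A. Additional example

Take a single input $0$ with label $y=1$. Only the bias is trained, and $p_*=1$. Start from $p_0=0$ and from the module that outputs zero, $\omega_0=(-1,-1,0)^T$.

In the first iteration $\xi_0=1$, $g_0=(0,-1,1)^T$ and $\nu_0=\frac12$. Hence $p_1=0$, $\omega_1=(-1,-\frac12,-\frac12)^T$ and $\xi_1=0$. The second iteration leaves the module unchanged and gives $p_2=\mu_1$, so $\xi_2=-\mu_1$. The recurrence quoted in Section 5 would give $\xi_2=0$. Moreover, for every $\mu_1>0$,
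$$|p_2-p_*|+|\xi_2|=|1-\mu_1|+\mu_1\ \ge\ 1=|p_1-p_*|+|\xi_1|.$$

## B. Proofs

**Theorem 1.** *Run (1) on any data from any $(w_0,\omega_0)$, with $\nu_k$ chosen by line search and $0<\mu_k\le\bar\mu_k=\min\{\nu_k,\|X\|^{-2}\}$. Then $\inf_k\bar\mu_k>0$ and $\xi_k\to0$. If $\sum_k\mu_k=\infty$, and in particular if $\mu_k=\bar\mu_k$, then $w_k\to w_*$.*

*Proof.* **The module.** By (2) and Cauchy–Schwarz, $\|g_k\|^4\le\|\xi_k\|^2\|A_kg_k\|^2$. Hence $\nu_k\|g_k\|^2\le\|\xi_k\|^2$, which also holds when $g_k=0$. This gives (4):
$$\|\omega_{k+1}\|^2=\|\omega_k\|^2-2\nu_k\|\xi_k\|^2+\nu_k^2\|g_k\|^2\le\|\omega_k\|^2-\nu_k\|\xi_k\|^2 .$$

**The network.** Put $u_k=w_k-w_*$ and $f_k=Xu_k$. As $X^T(Xw_*-y)=0$, the update reads $u_{k+1}=u_k-\mu_kX^T(f_k+\xi_k)$. With $\mu_k\|X\|^2\le1$, this gives (5):
$$\begin{aligned}\|u_{k+1}\|^2&\le\|u_k\|^2-2\mu_k\langle f_k,f_k+\xi_k\rangle+\mu_k\|f_k+\xi_k\|^2\\&=\|u_k\|^2-\mu_k\|f_k\|^2+\mu_k\|\xi_k\|^2 .\end{aligned}$$

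**The sum.** Since $\mu_k\le\nu_k$, the quantity $V_k=\|u_k\|^2+\|\omega_k\|^2$ satisfies
$$V_{k+1}\le V_k-\mu_k\|Xu_k\|^2. \tag{6}$$
So $w_k$ is bounded, and hence so is $A_k$. By (3), $\nu_k$ and $\bar\mu_k$ are bounded away from zero. Summing (4) now gives $\xi_k\to0$.

If $\sum_k\mu_k=\infty$, summing (6) gives $\liminf\|Xu_k\|=0$. The vector $u_0$ and all updates lie in $\operatorname{range}X^T$, on which $X$ is injective, so $\liminf\|u_k\|=0$. Finally, $\|u_k\|^2=V_k-\|\omega_k\|^2$ converges, being a difference of two nonincreasing nonnegative sequences. Thus $u_k\to0$. ∎

*Remark.* The same proof covers vector-valued labels and the module $p(I+\alpha)-y(I+\beta)+\mathbf 1\gamma$, with square matrices $\alpha,\beta$ and a row vector $\gamma$. Stack these blocks into $\omega$, keep the operator norm for $X$ and $A_k$, and use the Frobenius norm and inner product elsewhere.

**Proposition 2.** *Let $\nu_k$ be chosen by line search and let $\mu_k=\mu$, where $0<\mu<2/\|X\|^2$. Then $w_k\to w_*$ and $\xi_k\to0$ from every initialisation.*

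*Proof.* Put $\varepsilon_k=\|\xi_k\|/\|A_k\|$. The derivation of (4) did not involve $\mu_k$, so (3) and (4) give $\sum_k\varepsilon_k^2\le\|\omega_0\|^2$. In particular $\varepsilon_k\to0$.

As before, $u_k\in\operatorname{range}X^T$. On this subspace the eigenvalues of $X^TX$ lie in $(0,\|X\|^2]$, so $I-\mu X^TX$ has norm $\rho<1$ there. From $u_{k+1}=(I-\mu X^TX)u_k-\mu X^T\xi_k$ and $\|A_k\|\le\|A_*\|+\|X\|\|u_k\|$ we get
$$\|u_{k+1}\|\le\big(\rho+\mu\|X\|^2\varepsilon_k\big)\|u_k\|+C\varepsilon_k,\qquad C=\mu\|X\|\|A_*\|.$$
Fix $r\in(\rho,1)$. For every sufficiently large $n$, the bracket is at most $r$ for all $k\ge n$. Iterating from $n$ gives
$$\limsup_k\|u_k\|\le\frac{C}{1-r}\,\sup_{j\ge n}\varepsilon_j .$$
Letting $n\to\infty$ shows that $u_k\to0$. Then $A_k$ is bounded, and so $\|\xi_k\|=\varepsilon_k\|A_k\|\to0$. ∎
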